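# Learning to Explore at the Cost of a Few Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit policies can be trained by policy gradients on problem instances drawn from an unknown prior. We ask how much simulation this takes when the horizon $n$ is long. Any method that simulates complete episodes needs $\Omega(n^2)$ rounds to come close to the Bayes optimal policy, whatever baseline it subtracts. We show that training is possible with $n \cdot \mathrm{polylog}(n)$ rounds in total. Our gradient estimator is unbiased, and stops each episode at a random time that depends on the regret accumulated so far. A wrapper makes the estimator applicable to any policy and loses only a factor of $1+O(\delta)$ in achievable regret, for any chosen $\delta$. For every prior, gradient descent reaches an approximate stationary point, in a relative sense, within this budget. It also finds a policy that is nearly as good as the best of a list of arbitrary bandit algorithms. For finitely supported Bernoulli priors with unique best arms, it reaches the Bayes optimal regret up to an additive $\varepsilon$. The dependence on $n$ is optimal up to logarithmic factors.

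## 1 Introduction

In a *Bayesian bandit*, an agent pulls arms for $n$ rounds in a problem instance drawn from a prior $\mathcal P$. Its *Bayes regret* is the expected reward that it loses by not knowing the best arm. When $\mathcal P$ is available only through samples, one can parameterize the policy of the agent and train it by policy gradients. Boutilier et al. [4] formalized this approach as `GradBand`. They left open how far the variance of its gradients can be reduced, and when it converges to an optimal policy beyond a one-parameter example.

The horizon is a major obstacle to both questions. A good policy often has polylogarithmic regret, but it gets stuck on a wrong arm with probability about $1/n$ [8]. These failures are the reason to explore, so the gradient must account for them. Seeing one takes about $n$ episodes, and each episode takes $n$ rounds. No baseline avoids the resulting cost of $n^2$ rounds.

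We show that the whole training run needs only as much simulation as polylogarithmically many episodes. First, we give an unbiased gradient estimator whose expected episode length scales with the *regret* of the policy rather than with the horizon (Theorem 2). Gradient descent with this estimator converges in $\tilde O(n)$ simulated rounds, for every prior and all $[0,1]$ rewards (Theorem 1). Second, the estimator needs policies that make their mistakes early, and we prove that *every* bandit policy can be converted into such a policy at almost no loss (Theorem 3). Third, we obtain global guarantees at the same cost in $n$, against arbitrary candidate algorithms (Theorem 4) and against the Bayes optimal policy (Theorem 5). Finally, we prove that $\Omega(n)$ rounds are necessary, and that nearly $n^2$ are necessary without either early stopping or the conversion (Theorem 6).

## 2 Setting

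Write $[n]=\{1,\dots,n\}$. There are $K\ge2$ arms. An *instance* $P$ is a distribution on $[0,1]^K$ with mean vector $\mu$. We draw $P\sim\mathcal P$, and then reward vectors $Y_1,\dots,Y_n$ i.i.d. from $P$. In round $t$, policy $\pi_\theta$, $\theta\in\mathbb R^d$, draws a *decision* $a_t\sim p_\theta(\cdot\mid H_{t-1})$, where $H_{t-1}$ contains its earlier decisions and observed rewards. The decision determines the pulled arm $I_t$, and the policy observes $Y_{I_t,t}$. Decisions include any internal randomization and may be deterministic.

Let $\Delta_i=\max_j\mu_j-\mu_i$ and $\rho_t=\sum_{s\le t}\Delta_{I_s}$. The Bayes regret is $R(\theta)=\mathbb E[\rho_n]$. We write $R(\pi)$ for a general policy $\pi$, and $R_*=\inf_\pi R(\pi)$.

**Cost.** The trainer can open a fresh instance $P\sim\mathcal P$, read $Y_1,Y_2,\dots$ one at a time, and discard the instance at any point. It sees neither $\mathcal P$ nor $P$. Its cost is the total number of vectors read, which we call *simulated rounds*.

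**Scale.** Let $\ell=2\log(Kn)$ and $w_t=\sqrt{\ell/t}$. We assume $n\ge\ell$, which implies $n\ge5$ and $\ell\ge4$. Let $\Delta$ be the difference between the two largest entries of $\mu$, and
$$\gamma_t=\frac{\ell}{\max\{\Delta,w_t\}}=\min\Big\{\frac{\ell}{\Delta},\sqrt{\ell t}\Big\},\qquad \Gamma=\mathbb E[\gamma_n].$$
Then $1\le\gamma_t\le\gamma_n\le n$, $\gamma_t$ is non-decreasing, and $\gamma_t/t$ is non-increasing. Up to a constant, $\Gamma$ is the usual UCB regret bound for the second-best arm, averaged over $\mathcal P$. It is $O(\log n)$ if $\Delta$ is bounded away from zero, and $O(\log^2n)$ if $\mathbb P(\Delta\le x)=O(x)$. These cases cover all experiments in [4]. In the worst case, $\Gamma=\sqrt{\ell n}$. Throughout, $C$ is a universal constant that may change from line to line.

We use two properties of policy classes. Section 5 shows how to enforce both.

**Definition 1.** Let $Z_t=\sum_{s\le t}\nabla_\theta\log p_\theta(a_s\mid H_{s-1})$. A class is *$\sigma$-smooth* if the support of $p_\theta$ does not depend on $\theta$, $\log p_\theta$ is twice continuously differentiable in $\theta$, and $\|Z_t\|\le\sigma$ and $\|\nabla_\theta Z_t\|\le\sigma^2$ always hold. The norms are Euclidean and spectral.

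**Definition 2.** A class is *$A$-front-loaded*, $A\ge1$, if for every $\theta$ and $P$, with probability at least $1-n^{-3}$,
$$\frac{\rho_n}{n}\le A\,\frac{\rho_t+\gamma_t}{t}\qquad\text{for all }t\in[n].\tag{1}$$

A front-loaded policy can have linear regret. It only cannot do well for a long time and then start doing badly.

## 3 Policy Optimization

Our method, `CutBand`, is stochastic gradient descent with one truncated episode per update. An episode lasts $\tau$ rounds and returns estimates $\hat g$ and $\hat R$, which are defined in Section 4. Their means are $\nabla R(\theta)$ and $R(\theta)-R_0$, where $R_0\in[0,10\Gamma]$ does not depend on $\theta$. The method accepts an optional regularizer $\Psi$ together with a bound $\bar\Gamma\in[\Gamma,n]$.

> **Algorithm 1** (`CutBand`)
>
> **Inputs:** initial parameter $\theta_1$, budget $B$, learning rate $\alpha$, and optionally $\Psi$ and $\bar\Gamma$.
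>
> For $k=1,2,\dots$, until $B$ rounds have been simulated:
> 1. Run a truncated episode of $\pi_{\theta_k}$ on a fresh instance, and obtain $\tau_k$, $\hat g_k$, and $\hat R_k$.
> 2. Set $\theta_{k+1}=\theta_k-\alpha\big(\hat g_k+(\hat R_k+11\bar\Gamma)\nabla\Psi(\theta_k)\big)$.
>
> **Output:** the parameter $\hat\theta$ used in a uniformly random one of the first $B$ simulated rounds.

**Theorem 1.** *Let $\mathcal P$ be any prior, and let the class be $\sigma$-smooth and $A$-front-loaded. Let $B\ge n$ and $\alpha=1/(\sigma^2A\sqrt{nB})$.*

*(a) If $\Psi=0$, then*
$$\mathbb E\left[\frac{\|\nabla R(\hat\theta)\|^2}{(R(\hat\theta)+\Gamma)^2}\right]\le C\sigma^2A\ell^2\sqrt{\frac nB}.$$

*(b) Let $\Psi\ge0$, $\|\nabla\Psi\|\le\sigma$, and $\|\nabla^2\Psi\|\le2\sigma^2$. Define $F=R-R_0+11\bar\Gamma$ and $\Phi=\log F+\Psi$. Then*
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le C\sigma^2A\ell\Big(\ell+\Psi(\theta_1)+\frac{\bar\Gamma}{\Gamma}\Big)\sqrt{\frac nB}.$$

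See Appendix A for the proof. The ratio $B/n$ is the budget measured in complete episodes. For given $\sigma$ and $A$, the horizon enters the bound otherwise only through logarithms. Part (a) needs no information about the prior. Two comparisons help to place this design.

**`GradBand`:** It runs a fixed number of complete episodes per update [4]. `CutBand` instead spends most of its rounds on the episodes in which the policy is losing reward, or in which the arms are hard to tell apart.

**Curriculum learning:** The recurrent policies in [4] are trained first at a short horizon and then at a long one. Our episodes are also mostly short, but every update is unbiased for the objective at horizon $n$.

## 4 Reward Gradient

The trainer sees all $K$ rewards in each simulated round, so it can estimate the regret of the policy as the episode unfolds. Let $\bar Y_{i,t}$ be the average of $Y_{i,1},\dots,Y_{i,t}$, and let $\hat\Delta_{i,t}=\max_j\bar Y_{j,t}-\bar Y_{i,t}$. Let $\hat\Delta_t$ be the difference between the two largest averages. Define
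$$\hat\rho_t=\sum_{s\le t}\hat\Delta_{I_s,t},\qquad \hat\gamma_t=\frac{\ell}{\max\{\hat\Delta_t,w_t\}},\qquad q_1=1,\qquad q_{t+1}=\min\Big\{q_t,\frac{\hat\rho_t+\hat\gamma_t}{t}\Big\}.$$

Draw an independent $U\sim\mathrm{Unif}[0,1]$, and simulate round $t\in[n]$ only if $U\le q_t$. Since $q_t$ is non-increasing and known before round $t$, the simulated rounds are $1,\dots,\tau$ for some $\tau\ge1$.

Our baseline follows the leader of the full reward table: $J_1=1$ and $J_{t+1}=\arg\max_i\bar Y_{i,t}$, with ties broken by index. With $D_t=Y_{J_t,t}-Y_{I_t,t}$, the estimates are
$$\hat g=\sum_{t=1}^{\tau}\frac{Z_tD_t}{q_t},\qquad \hat R=\sum_{t=1}^{\tau}\frac{D_t}{q_t}.$$
Let $R_0=\mathbb E\sum_{t\le n}\Delta_{J_t}$.

**Theorem 2.** *For any prior, any $\sigma$-smooth and $A$-front-loaded class, and any $\theta$, the following hold with $R=R(\theta)$.*

*(a) $\mathbb E\hat g=\nabla R(\theta)$, $\mathbb E\hat R=R-R_0$, and $0\le R_0\le10\Gamma$.*

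*(b) $(R+\Gamma)/(103A)\le\mathbb E\tau\le12\ell\,(R+\Gamma)$.*

*(c) $\mathbb E\|\hat g\|^2\le C\sigma^2An(R+\Gamma)$ and $\mathbb E\hat R^2\le CAn(R+\Gamma)$.*

We prove this in Appendix B. Informally, an episode that goes well on an easy instance survives to round $t$ with probability about $\ell/t$, so it is cheap. An episode that is stuck has $\rho_t\approx\Delta t$, so it runs to the end with constant probability and gets a constant weight. In both cases, the final regret times the final weight is of order $n$. Condition (1) excludes the one harmful case, an episode that first gets a large weight and then fails.

## 5 Differentiable Algorithms

This section builds policy classes that satisfy Definitions 1 and 2. The difficulty is that standard safeguards can exclude the Bayes optimal policy. Under a correlated prior, that policy may ignore an arm entirely, so we cannot force exploration. It may also pull an arm that it knows to be bad but informative, so we cannot forbid such pulls.

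### 5.1 Algorithm `Guard`

`Guard` wraps a *controller*, which is any randomized rule that maps the history to an arm. It runs successive elimination on the side, and pays for it with a fraction $\delta\in(0,1/2]$ of the regret that has provably been incurred already.

Let $T_i$ be the current number of pulls of arm $i$ and $\hat\mu_i$ be their average reward. Let $\underline\mu_i=\hat\mu_i-w_{T_i}$ and $\overline\mu_i=\hat\mu_i+w_{T_i}$. These are $-\infty$ and $+\infty$ when $T_i=0$. The *certified regret* is
$$\underline\rho=\sum_{i}T_i\,\big(\max_j\underline\mu_j-\overline\mu_i\big)_+.$$
`Guard` starts with active set $\mathcal A=[K]$ and counter $k=0$. Until round $n$ ends, it repeatedly executes the first step that applies:

1. **Commit.** If $|\mathcal A|=1$, pull the remaining arm until the end.
2. **Sweep.** If $9K\sqrt{\ell(k+1)}\le\delta\underline\rho$, pull each arm in $\mathcal A$ once and increment $k$. Then remove from $\mathcal A$ each arm $i$ with $\overline\mu_i<\max_{j\in\mathcal A}\underline\mu_j$.
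3. **Block.** Ask the controller for an arm $i\in[K]$, active or not, and pull it $1+\lfloor\delta T_i\rfloor$ times.

`Guard` uses only bandit feedback.

**Theorem 3.** *(a) `Guard` calls the controller at most $2K\ell/\delta$ times.*

*(b) With any controller, `Guard` is $(220K/\delta)$-front-loaded.*

*(c) For every bandit policy $\pi$, there is a controller such that the wrapped policy $\pi^\delta$ satisfies $R(\pi^\delta)\le(1+4\delta)R(\pi)+n^{-2}$ under every prior.*

The proof is in Appendix C.

### 5.2 Neural Networks

Let the controller be a softmax network whose log-probabilities have gradient norm at most $G$ and Hessian norm at most $G^2$. By Theorem 3(a), the wrapped class is $(2GK\ell/\delta)$-smooth. So Theorem 1(a) gives, for every prior,
$$\mathbb E\left[\frac{\|\nabla R(\hat\theta)\|^2}{(R(\hat\theta)+\Gamma)^2}\right]\le\frac{CG^2K^3\ell^4}{\delta^3}\sqrt{\frac nB}.$$
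The constant $G$ does not depend on $n$ for a fixed smooth feed-forward network with bounded inputs and weights $\tanh(\theta_j)$.

For a recurrent network $G$ may be large, and UCB has no gradient at all. Such families can be smoothed in parameter space [21]. The first decision draws $\tilde\theta=\theta+\eta\xi$, where $\xi$ has i.i.d. standard logistic entries, and the policy then runs $\pi^\delta_{\tilde\theta}$. The first two derivatives of the logistic log-density are bounded by one. Hence the resulting class is $(\sqrt d/\eta)$-smooth, and Theorem 1 applies to it.

### 5.3 Mixtures of Algorithms

Given policies $\pi_1,\dots,\pi_N$, consider the class that draws $j\sim\mathrm{softmax}(\theta)$ and runs $\pi_j^\delta$. The regularizers in the next two theorems are log barriers, specified in Appendices D and F.

**Theorem 4.** *Let $\mathcal P$ be any prior with $\Gamma\le\bar\Gamma$, let $\pi_1,\dots,\pi_N$ be any bandit policies, and let $\varepsilon\in[1/n,1]$. With budget $B=n\cdot\mathrm{poly}(N,K,\ell,\bar\Gamma,1/\varepsilon)$, `CutBand` returns with probability at least $0.9$ a policy with*
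$$R(\hat\theta)\le(1+\varepsilon)\min_jR(\pi_j)+\varepsilon.$$

For instance, the candidates can be `SoftElim` [4] at a grid of temperatures. The Bayes regret does not have to be unimodal in the temperature.

Theorem 4 also gives Bayes optimality when $\mathcal P=\sum_{j\le M}b_j\mathcal Q_j$ is an unknown mixture of $M$ known priors. Round each weight up to $b_j'\in\{(1+\varepsilon)^kn^{-3}/M:k=0,1,\dots\}$, so that $b_j\le b_j'\le(1+\varepsilon)b_j+n^{-3}/M$. A policy that is $n^{-2}$-optimal for the measure $\sum_jb'_j\mathcal Q_j$ then has Bayes regret at most $(1+\varepsilon)R_*+2n^{-2}$. Taking one such policy per grid point gives $N\le(C\log(Mn)/\varepsilon)^M$ candidates. Computing them can be expensive, but it uses no simulated rounds.

### 5.4 Adaptive Explore-then-Commit

Now let the rewards be Bernoulli and fix $h\in[n-1]$. The state $s=(x_i,y_i)_{i\in[K]}$ counts the ones and zeros observed from each arm, and $|s|$ is their total. In state $s$, the policy either pulls an arm once, which is allowed if $|s|<h$, or commits to an arm until the end. It chooses by a softmax with one parameter per state-action pair. This extends the explore-then-commit class in Theorem 1 of [4] to adaptive exploration and stopping.

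We call a prior *$\Delta_0$-separated* if, almost surely, the best arm is unique and all means lie in a fixed set $\mathcal M\subset[0,1]$ whose points are at least $\Delta_0$ apart. The trainer knows only $\Delta_0$. The arms may be arbitrarily correlated, and instances may have arbitrarily small probabilities.

**Theorem 5.** *Let $\mathcal P$ be a $\Delta_0$-separated prior and $\varepsilon\in[1/n,1]$. With budget*
$$B=n\cdot(K\ell/\Delta_0)^{O(K)}\,\varepsilon^{-4},$$
*`CutBand` started at $\theta_1=0$ returns with probability at least $0.9$ a policy with $R(\hat\theta)\le R_*+\varepsilon$. The number of arithmetic operations has a bound of the same form.*

Theorems 4 and 5 are proved in Appendix D. Every finitely supported prior with unique best arms is separated. This includes the prior with an informative arm in [4], whose structure the trained recurrent network did not discover.

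## 6 Lower Bounds

The next theorem shows that our dependence on $n$ is optimal, and that both of our ingredients are needed.

**Theorem 6.** *Let $K=2$ and let the rewards be Bernoulli.*

*(a) Let $\varepsilon\le1/16$. Suppose that a method opens at most $m$ instances and, under every $\frac12$-separated prior, returns a policy with $R\le R_*+\varepsilon$ with probability at least $3/4$. Then $m\ge n/(2048\varepsilon^2)$. Hence every method needs $\Omega(n/\varepsilon^2)$ rounds, and every method that simulates complete episodes needs $\Omega(n^2/\varepsilon^2)$.*

*(b) For even $n\ge400$, there are two policies and two priors with $\Gamma\le2\ell$ such that the following holds. Under each prior, the Bayes regrets of the policies differ by at least $3/4$ and by a factor of at least two. Yet naming the better policy with probability at least $3/4$ under both priors requires a budget of at least $n^2/(512\log n)$ rounds.*

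The proof is in Appendix E. Part (a) covers `GradBand` with any baseline and any policy class. Part (b) allows arbitrary early stopping. Together with Theorem 4, it shows that *choosing* the better of two bandit algorithms can cost nearly $n^2$ rounds, while *building* a policy that is almost as good as both costs $\tilde O(n)$.

## 7 Related Work

Training of bandit policies by policy gradients was studied by Duan et al. [6], Boutilier et al. [4], Kveton et al. [14], and Min et al. [18]. The last three propose baselines for bandits. Min et al. also order several single-round estimators by their variance. All of these methods simulate complete episodes, so Theorem 6(a) applies to them.

The closest bound on the cost of training that we know is by Sharma and Suggala [22]. They tune a continuous hyperparameter to error $\varepsilon$ in the per-round regret using $\tilde O(\varepsilon^{-2})$ complete tasks. For a constant error in the cumulative regret, their bound is of order $n^3$ rounds. They return a member of the given family, whereas Theorem 4 returns a wrapped mixture of finitely many candidates.

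Unbiased random truncation is the classic Russian roulette technique [12, 20], which Beatson and Adams [3] applied to optimization. Poiani et al. [19] truncate trajectories on a fixed schedule derived from discounting. Li et al. [17] stop rollouts that appear to have failed, which are the ones that we keep. What is new here is the rule that ties survival to average regret, condition (1), and the proof that this condition can be imposed on every policy almost for free.

`Guard` uses three known components: successive elimination [7], the geometric blocks of UCB2 [2], and the simulation of a policy from reward queues [11]. The proof of Theorem 1 adapts the random-iterate analysis of Ghadimi and Lan [9]. Log barriers were used to obtain global convergence of policy gradients by Agarwal et al. [1], and were placed on occupancy measures by Lee et al. [16]. The barrier step in Lemma 1 is a form of the standard central-path bound [5], and we claim no novelty for it. Theorem 6(b) is related to lower bounds for finding a rare biased coin [10].

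## 8 Conclusions

We showed that policy gradients can learn to explore for $n$ rounds from $\tilde O(n)$ simulated rounds. This is a factor of about $n$ below the worst-case cost of any method based on complete episodes, and it is optimal up to logarithms.

The results have limits. For general networks, we prove stationarity relative to $R+\Gamma$ and not global optimality. Theorem 3 shows that `Guard` admits a near-optimal controller, but not that a small network can represent it. The budget in Theorem 5 is exponential in $K$. The savings are in rounds and not in instances, as Theorem 6(a) requires. Our constants and powers of $\log n$ are large, and we have not run experiments. A natural next question is whether an analogue of `Guard` exists for contextual bandits.

## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

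[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[3] A. Beatson and R. Adams. Efficient optimization of loops and limits with randomized telescoping sums. *ICML*, 2019.

[4] C. Boutilier, C.-W. Hsu, B. Kveton, M. Mladenov, C. Szepesvári, and M. Zaheer. Differentiable bandit exploration. arXiv:2002.06772, 2020.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] Y. Duan, J. Schulman, X. Chen, P. Bartlett, I. Sutskever, and P. Abbeel. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[8] L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

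[9] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[10] K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[11] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[12] H. Kahn. Use of different Monte Carlo sampling techniques. RAND Corporation, 1955.

[13] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[14] B. Kveton, M. Mladenov, C.-W. Hsu, M. Zaheer, C. Szepesvári, and C. Boutilier. Meta-learning bandit policies by gradient ascent. arXiv:2006.05094, 2020.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.

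[17] Z. Li et al. ESPO: Early-stopping proximal policy optimization. arXiv:2605.29860, 2026.

[18] S. Min, C. Moallemi, and D. Russo. Policy gradient optimization of Thompson sampling policies. arXiv:2006.16507, 2020.

[19] R. Poiani, A. M. Metelli, and M. Restelli. Truncating trajectories in Monte Carlo reinforcement learning. *ICML*, 2023.

[20] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[21] F. Sehnke, C. Osendorfer, T. Rückstieß, A. Graves, J. Peters, and J. Schmidhuber. Parameter-exploring policy gradients. *Neural Networks*, 2010.

[22] D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.

## A Proof of Theorem 1

We use Theorem 2, whose proof does not depend on this appendix. By Theorem 2(a), $R+\bar\Gamma\le F\le R+11\bar\Gamma$. So $1\le F\le12n$, $\Phi\ge0$, and $\Phi(\theta_1)\le\ell+\Psi(\theta_1)$.

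**Smoothness.** The likelihood ratio of a trajectory under $\theta'$ and $\theta$ is at most $e^{\sigma\|\theta'-\theta\|}$, so we can differentiate under the expectation:
$$\nabla R=\mathbb E[\rho_nZ_n],\qquad\nabla^2R=\mathbb E[\rho_n(Z_nZ_n^\top+\nabla Z_n)].$$
Since $\rho_n\ge0$, we get $\|\nabla F\|\le\sigma F$ and $\|\nabla^2F\|\le2\sigma^2F$. Hence $\|\nabla^2\log F\|\le3\sigma^2$ and $\|\nabla^2\Phi\|\le5\sigma^2$.

**One step.** Write $\theta_{k+1}=\theta_k-\alpha v_k$ and $\kappa=\bar\Gamma/\Gamma$. Let $\mathbb E_k$ condition on the first $k-1$ episodes, and let $F_k$ and $\Phi_k$ denote values at $\theta_k$. Theorem 2(a) gives $\mathbb E_kv_k=F_k\nabla\Phi_k$. Theorem 2(c) and $\bar\Gamma^2\le nF_k$ give $\mathbb E_k\|v_k\|^2\le C\sigma^2AnF_k$. Theorem 2(b) gives
$$\mathbb E_k\tau_k\le12\ell F_k,\qquad F_k\le11\kappa\,(R(\theta_k)+\Gamma)\le C\kappa A\,\mathbb E_k\tau_k.$$
By Taylor's theorem,
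$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\alpha F_k\|\nabla\Phi_k\|^2+C\alpha^2\sigma^4A^2\kappa n\,\mathbb E_k\tau_k.\tag{2}$$

**Summation.** Let $L$ be the first index with $\tau_1+\dots+\tau_L\ge B$. For the analysis, we let episode $L$ finish, which does not affect the output. Then $L\le B$ and $\sum_{k\le L}\tau_k\le2B$. The event $\{k\le L\}$ is determined by the first $k-1$ episodes. We multiply (2) by its indicator, sum over $k$, and obtain
$$\mathbb E\sum_{k\le L}F_k\|\nabla\Phi_k\|^2\le\frac{\Phi_1}{\alpha}+C\alpha\sigma^4A^2\kappa nB.$$
Episode $k$ contains at most $\tau_k$ of the first $B$ rounds. Therefore,
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\frac1B\,\mathbb E\sum_{k\le L}\tau_k\|\nabla\Phi_k\|^2\le\frac{12\ell}{B}\,\mathbb E\sum_{k\le L}F_k\|\nabla\Phi_k\|^2.$$
Substituting $\alpha$ proves (b). When $\Psi=0$, the algorithm does not use $\bar\Gamma$, so we can take $\bar\Gamma=\Gamma$. Then $\nabla\Phi=\nabla R/F$ and $F\le11(R+\Gamma)$, which proves (a). ∎

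## B Proof of Theorem 2

For the analysis, we define the run of the policy for all $n$ rounds, independently of $U$. Let $\mathcal E$ be the event that (1) holds and that $|\bar Y_{i,t}-\mu_i|\le w_t$ for all $i$ and $t$. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le n^{-3}+2Kne^{-2\ell}\le2n^{-3}.$$
Let $W=\rho_n+\gamma_n$. Then $W\le2n$ and $\mathbb EW=R+\Gamma$.

### B.1 Survival Probabilities

On $\mathcal E$, we have $|\hat\Delta_{i,t}-\Delta_i|\le2w_t$ and $|\hat\Delta_t-\Delta|\le2w_t$. The latter implies $\gamma_t/3\le\hat\gamma_t\le3\gamma_t$.

If $\Delta\le4w_t$, then $|\hat\rho_t-\rho_t|\le2tw_t=2\ell/w_t\le8\gamma_t$. If $\Delta>4w_t$, then the best arm is also empirically best, and every other arm has $|\hat\Delta_{i,t}-\Delta_i|\le\Delta_i/2$. So in both cases, $|\hat\rho_t-\rho_t|\le\rho_t/2+8\gamma_t$. It follows that
$$\frac{\rho_t+\gamma_t}{51}\le\hat\rho_t+\hat\gamma_t\le11(\rho_t+\gamma_t).$$
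By (1) and $\gamma_n/n\le\gamma_t/t$, we have $W/n\le2A(\rho_t+\gamma_t)/t$ for all $t$. Hence, on $\mathcal E$,
$$q_{t+1}\le\frac{11W}{t},\qquad q_n\ge\frac{W}{102An}.\tag{3}$$
In addition, $q_n\ge1/n$ always holds, because $\hat\gamma_t\ge1$.

### B.2 Episode Length

We have $\mathbb E\tau=\sum_t\mathbb Eq_t$. By (3),
$$\mathbb E\tau\le1+11(1+\log n)(R+\Gamma)+2n^{-2}\le12\ell(R+\Gamma).$$
Also $\mathbb E\tau\ge\max\{1,n\,\mathbb Eq_n\}$, and so
$$R+\Gamma\le102An\,\mathbb Eq_n+4n^{-2}\le103A\,\mathbb E\tau.$$
This proves (b).

### B.3 Means

Given the run, round $t$ is simulated with probability $q_t$. So $\mathbb E\hat R=\sum_t\mathbb ED_t=R-R_0$ and $\mathbb E\hat g=\sum_t\mathbb E[Z_tD_t]$. The variable $D_t$ is a function of $Y_1,\dots,Y_t$ and $a_1,\dots,a_t$, whose joint log-likelihood has gradient $Z_t$. Thus $\mathbb E[Z_tD_t]=\nabla\mathbb ED_t$. Since $J_t$ depends only on the reward table, $R_0$ does not depend on $\theta$. Therefore, $\mathbb E\hat g=\nabla R$.

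On $\mathcal E$, we have $\Delta_{J_{t+1}}\le2w_t$. Any non-zero gap is at least $\Delta$, so this term vanishes unless $t\le4\ell/\Delta^2$. Hence
$$\sum_{t\le n}\Delta_{J_t}\le1+4\sqrt{\ell\min\{n,4\ell/\Delta^2\}}\le9\gamma_n.\tag{4}$$
So $R_0\le9\Gamma+2n^{-2}\le10\Gamma$, which proves (a).

### B.4 Second Moments

Write $D_t=\Delta_{I_t}-\Delta_{J_t}+\xi_t$, and split $\hat g=X_1+X_2$ into the part with the gaps and the part with $\xi_t$. Let
$$\Lambda=\sum_{t\le n}(\Delta_{I_t}+\Delta_{J_t}),\qquad\nu=\sum_{t\le n}\mathbb 1\{I_t\ne J_t\}.$$
Given the run, $\mathbb 1\{U\le q_t\}/q_t$ has second moment $1/q_t\le1/q_n$. By Minkowski's inequality, $\mathbb E\|X_1\|^2\le\sigma^2\,\mathbb E[\Lambda^2/q_n]$.

Now condition on $P$, $U$, $Y_1,\dots,Y_{t-1}$, and $a_1,\dots,a_t$. This fixes $Z_t$, $q_t$, $I_t$, and $J_t$, while $\xi_t$ has mean zero and variance at most $\mathbb 1\{I_t\ne J_t\}$. So the terms of $X_2$ are orthogonal, and $\mathbb E\|X_2\|^2\le\sigma^2\,\mathbb E[\nu/q_n]$.

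On $\mathcal E$, inequality (4) gives $\Lambda\le9W$. If $\Delta\ge w_n$, then $\nu\le\Lambda/\Delta\le9W\gamma_n$, because one of any two distinct arms has gap at least $\Delta$. Otherwise, $\nu\le n\le\gamma_n^2$. In both cases, $\Lambda^2+\nu\le90W^2$. Outside $\mathcal E$, we use $(\Lambda^2+\nu)/q_n\le5n^3$. By (3),
$$\mathbb E\|\hat g\|^2\le2\sigma^2\big(90\cdot102\,An\,\mathbb EW+10\big)\le C\sigma^2An(R+\Gamma).$$
The same argument with $1$ in place of $Z_t$ bounds $\mathbb E\hat R^2$. ∎

## C Analysis of `Guard`

Fix an instance. We use the stack-of-rewards model [15, Section 4.6], in which the $s$-th pull of arm $i$ returns the $s$-th entry of an i.i.d. sequence from the reward distribution of that arm. This does not change the law of the history.

Let $\mathcal F$ be the event that, for all $i$ and $s\le n$, the average of the first $s$ entries of stack $i$ is within $w_s$ of $\mu_i$. Then $\mathbb P(\mathcal F^c)\le2Kne^{-2\ell}\le n^{-3}$.

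### C.1 Number of Calls

A block on arm $i$ increases $T_i$ to at least $\max\{1,(1+\delta)T_i\}$. So for $b\ge2$, the $b$-th block on that arm starts with $(1+\delta)^{b-2}\le T_i<n$. Thus $b\le2+2\delta^{-1}\log n\le2\ell/\delta$. This proves Theorem 3(a).

### C.2 Regret of Sweeps

Assume $\mathcal F$. Then $\underline\rho$ never exceeds the current regret. No best arm is ever removed, so the commit step has zero regret.

After $k\ge1$ sweeps, each active arm has at least $k$ pulls and has survived a comparison with a best arm. Its gap is therefore at most $4w_k$. So the regret of the first $k$ sweeps is at most
$$K+4K\sum_{j=1}^{k-1}w_j\le9K\sqrt{\ell k}.$$

Whenever a sweep or a block starts, at least two arms are active. So either $k=0$ or $\Delta\le4w_k$. Hence $k+1\le\min\{n,17\ell/\Delta^2\}$, and $\sqrt{\ell(k+1)}\le5\gamma_n$. We apply this bound and the test in step 2 to the last sweep that starts, and to each block. This gives
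$$\text{regret of all sweeps}\le\min\{\delta\rho_n,\;45K\gamma_n\},\tag{5}$$
$$\underline\rho\le45K\gamma_n/\delta\quad\text{at the start of every block.}\tag{6}$$

The bound $45K\gamma_n$ also holds for the policy that always sweeps until one arm remains. Therefore, for every prior,
$$R_*\le46K\Gamma.\tag{7}$$

### C.3 Front-Loading

Assume $\mathcal F$. The first step of `Guard` is a block. Let $t'$ be the number of rounds before the last block starts. That block has regret at most $1+\delta\rho_{t'}$, and only sweeps and the commit step can follow it. By (5),
$$\rho_n\le2\rho_{t'}+46K\gamma_n.\tag{8}$$

Fix $t\in[n]$ and let $V=n(\rho_t+\gamma_t)/t$, so that $\gamma_n\le V$. We claim that $\rho_{t'}\le98KV/\delta$. This is immediate if $t'\le t$, so let $t'>t$.

Let $j$ be the most pulled arm in the first $t$ rounds. It has at least $t/K$ pulls by then, so $\Delta_j\le K\rho_t/t$. From now on, all counts and confidence bounds are taken after round $t'$. By the monotonicity properties of $\gamma$, we have $\gamma_{T_j}/T_j\le K\gamma_t/t$.

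Take any arm $i$ with $T_i\ge1$ and $\Delta_i>0$. On $\mathcal F$,
$$\Delta_i\le\Delta_j+(\underline\mu_j-\overline\mu_i)_++2w_{T_j}+2w_{T_i}.$$
For any $s\ge1$, we have $2w_s\le\Delta_i/4+4w_s^2/\Delta_i$ and $2w_s\le4w_s$. Since $\Delta_i\ge\Delta$ and $\gamma_s/s=\min\{w_s^2/\Delta,w_s\}$, it follows that $2w_s\le\Delta_i/4+4\gamma_s/s$. We use this for $s=T_j$ and $s=T_i$, and get
$$\frac{\Delta_i}{2}\le(\underline\mu_j-\overline\mu_i)_++\frac{4K(\rho_t+\gamma_t)}{t}+\frac{4\gamma_n}{T_i}.$$
Multiply by $T_i$, sum over these arms, and apply (6):
$$\frac{\rho_{t'}}{2}\le\underline\rho+4KV+4K\gamma_n\le\Big(\frac{45}{\delta}+8\Big)KV\le\frac{49KV}{\delta}.$$
This proves the claim. By (8), $\rho_n\le220KV/\delta$, which is Theorem 3(b).

### C.4 Simulation of an Arbitrary Policy

The controller runs a virtual copy of $\pi$. For each arm, it keeps a queue of the observed rewards that the copy has not read yet, including those from sweeps. When called, it advances the copy using these queues until the copy requests an arm whose queue is empty. It then returns that arm. The copy has read fewer than $n$ rewards at any call, so it always has a next request.

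The virtual run is a prefix of the $n$-round run of $\pi$ on the same stacks. Let that run pull arm $i$ exactly $N_i$ times, and let $\rho^\pi=\sum_iN_i\Delta_i$. When a block on arm $i$ starts, the copy has read all $T_i$ rewards of that arm and requests another. So $T_i\le N_i-1$, and the block ends with $T_i\le(1+\delta)N_i$. Hence all blocks together have regret at most $(1+\delta)\rho^\pi$.

On $\mathcal F$, inequality (5) now gives $\rho_n\le(1+\delta)\rho^\pi+\delta\rho_n$, and so $\rho_n\le(1+4\delta)\rho^\pi$. The event $\mathcal F^c$ adds at most $n^{-2}$ in expectation. This proves Theorem 3(c). ∎

## D Proofs of Theorems 4 and 5

Both proofs apply Lemma 1 in Appendix F, which specifies the regularizer and the budget.

### D.1 Proof of Theorem 4

Take $\delta=\varepsilon/12$. The mixture is `Guard` with a randomized controller, so it is $(220K/\delta)$-front-loaded. Only its first decision depends on $\theta$, so it is $\sqrt2$-smooth. Lemma 1 applies with one state, $S=N$, $h=0$, and costs $c(j)=R(\pi_j^\delta)$. We use it with accuracy $\varepsilon/3$. Together with Theorem 3(c), it yields
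$$R(\hat\theta)\le\Big(1+\frac\varepsilon3\Big)\Big(\Big(1+\frac\varepsilon3\Big)\min_jR(\pi_j)+n^{-2}\Big)+\frac\varepsilon3.$$
Since $n^{-2}\le\varepsilon/5$, the theorem follows. ∎

### D.2 Proof of Theorem 5

Let $m=\lfloor4\ell/\Delta_0^2\rfloor+1$, $h=\min\{Km,n-1\}$, and $\bar\Gamma=\min\{n,\ell/\Delta_0\}$. There are $S\le2K(h+1)^{2K}$ state-action pairs.

**The class is smooth.** It makes at most $h+1$ random decisions, in distinct states with disjoint parameters. Each has score norm at most $\sqrt2$ and Hessian norm at most one. So we can take $\sigma^2=2(h+1)$.

**The class is $h$-front-loaded.** For $t\le h$, we have $\rho_n/n\le1\le h\gamma_t/t$. For $t>h$, the committed arm $i$ satisfies $(t-h)\Delta_i\le\rho_t$, and thus $\Delta_i\le(\rho_t+h)/t$. So $\rho_n=\rho_t+(n-t)\Delta_i\le n(\rho_t+h)/t$.

**The regret is linear in a known occupancy measure.** Consider the decision process with the same states and actions in which every pull returns a fair coin. For any policy, let $\omega(s,a)$ be its probability of visiting $(s,a)$ in this process. By the likelihood ratio, its probability of visiting $(s,a)$ in instance $\mu$ is
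$$\omega(s,a)\,2^{|s|}\prod_i\mu_i^{x_i}(1-\mu_i)^{y_i}.$$
So its Bayes regret is $\langle c,\omega\rangle$, where
$$c(s,a)=2^{|s|}\,\mathbb E\Big[\mathrm{loss}(s,a)\prod_i\mu_i^{x_i}(1-\mu_i)^{y_i}\Big].$$
Here the loss is $\Delta_i$ for pulling arm $i$ and $(n-|s|)\Delta_i$ for committing to it. The prior affects only $c$.

**Exploring for $h$ rounds is enough.** We show that some history-dependent policy of this process has Bayes regret at most $R_*+n^{-2}$. If $h=n-1$, then every bandit policy is a policy of the process. So let $h=Km<n-1$.

Run a Bayes optimal policy $\pi$ virtually for $n$ rounds. Serve its first $m$ requests for each arm by real pulls. After the $m$-th pull of arm $i$, round the average reward to the nearest point $\tilde\mu_i\in\mathcal M$, and serve later requests by synthetic $\mathrm{Ber}(\tilde\mu_i)$ rewards. This uses $t_0\le h<n$ real rounds, so some arm is requested more than $m$ times. Finally, commit to the arm with the largest $\tilde\mu_i$ among those with $m$ real pulls.

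Since $w_m<\Delta_0/2$, all roundings are correct with probability at least $1-2Ke^{-2\ell}\ge1-n^{-3}$. Couple the synthetic rewards with the true stacks by thresholding the same uniform variables. When the roundings are correct, the virtual run coincides with the true run of $\pi$. Our $t_0$ real pulls are then among the pulls of $\pi$. Its other $n-t_0$ pulls go to arms with $m$ real pulls, and none of these is better than the committed arm. So our regret is at most that of $\pi$ on this event. The complement adds at most $n^{-2}$.

**Conclusion.** Apply Lemma 1 with accuracy $\varepsilon'=\varepsilon/(100K\bar\Gamma)$. By (7) and $n^{-2}\le\varepsilon/5$,
$$R(\hat\theta)\le(1+\varepsilon')(R_*+n^{-2})+\varepsilon'\le R_*+\varepsilon.$$
The budget in Lemma 1 has the stated form. There are at most $B$ updates, and each evaluation of $\nabla\Psi$ takes $\mathrm{poly}(S)$ operations by dynamic programming in the fair-coin process. ∎

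## E Proof of Theorem 6

In both parts we use Pinsker's inequality in the following form. If a test is correct with probability at least $3/4$ under each of two laws, then their KL divergence is at least $1/2$.

**(a)** Let the means be $(\frac12,1)$ with probability $p$, and $(\frac12,0)$ otherwise. Consider $p_\pm=(1\pm8\varepsilon)/(n+1)$.

For a given policy, let $x$ be the probability that it ever pulls arm 2. This probability is the same in both instances, because they agree on arm 1. Hence
$$R\ge x\,\frac{1-p}{2}+(1-x)\,\frac{pn}{2}.$$
Pulling arm 2 first and then the best arm has regret $(1-p)/2$. Always pulling arm 1 has regret $pn/2$. So $R-R_*\ge4\varepsilon(1-x)$ under $p_+$, and $R-R_*\ge4\varepsilon x$ under $p_-$.

Thus an $\varepsilon$-optimal policy has $x\ge3/4$ under $p_+$ and $x\le1/4$ under $p_-$, and the method yields a test between the two priors. Its output is a randomized function of the types of $m$ i.i.d. instances. Therefore,
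$$\frac12\le m\,\mathrm{KL}\big(\mathrm{Ber}(p_+)\,\|\,\mathrm{Ber}(p_-)\big)\le m\,\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{1024\,\varepsilon^2m}{n+1}.$$

**(b)** Let $\eta=2\sqrt{(\log n)/n}\le1/4$ and $p=16/n$. Under $\mathcal P_0$, the means are $(\frac12,0)$. Under $\mathcal P_1$, they are $(\frac12+\eta,0)$ with probability $p$, and $(\frac12,0)$ otherwise. Both priors have $\Delta\ge1/2$, so $\Gamma\le2\ell$.

Policy $\pi_1$ pulls arm 1 for $n/2$ rounds. It then switches to arm 2 for good if the average reward is at least $\frac12+\frac\eta2$, and otherwise stays on arm 1. By Hoeffding's inequality, it switches with probability at most $1/n$ in the common instance and at least $1-1/n$ in the rare one. So its Bayes regret is at most $1/4$ under $\mathcal P_0$, and at least $p(1-1/n)n/4\ge3$ under $\mathcal P_1$.

Policy $\pi_2$ pulls arm 2 twice and then arm 1. Its Bayes regret lies in $[1,3/2]$ under both priors. So naming the better policy is a test between the priors.

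Given the past, let $Q_0$ and $Q_1$ be the laws of the data that the trainer reads from its next instance when that instance is common and rare, respectively. Let $\tau$ be the number of rounds read. By convexity and the chain rule,
$$\mathrm{KL}\big(Q_0\,\|\,(1-p)Q_0+pQ_1\big)\le p\,\mathrm{KL}(Q_0\|Q_1)\le4p\eta^2\,\mathbb E_{Q_0}\tau,$$
where we used $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\eta))=-\frac12\log(1-4\eta^2)\le4\eta^2$. Summing over instances, the total divergence under budget $B$ is at most $4p\eta^2B=256B\log n/n^2$. It must be at least $1/2$, which proves the claim. ∎

## F Technical Lemmas

Consider a known finite acyclic Markov decision process with a fixed initial state and $S$ state-action pairs, all reachable. Suppose that each path has at most $h+1$ decisions and that all transition probabilities lie in $\{0,\frac12,1\}$. Let $\omega_\theta(s,a)$ be the probability that the tabular softmax policy with parameter $\theta$ visits $(s,a)$.

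**Lemma 1.** *Let a bandit class be $A$-front-loaded and $\sigma$-smooth with $\sigma^2=2(h+1)$. Suppose that $R(\theta)=\langle c,\omega_\theta\rangle$ for an unknown $c\ge0$. Let $\omega'$ be the occupancy measure of any, possibly history-dependent, policy of the process. For $\varepsilon\in(0,1]$, set $\theta_1=0$ and*
$$\lambda=\frac{\varepsilon}{22S\bar\Gamma},\qquad\Psi(\theta)=-\lambda\sum_{s,a}\log\omega_\theta(s,a),\qquad B\ge\frac{Cn}{\lambda^4}\Big[\sigma^2A\ell\big(\ell+\sigma^2\log(2S)+\bar\Gamma\big)\Big]^2.$$
*Then, with probability at least $0.9$, `CutBand` with the learning rate in Theorem 1 returns $\hat\theta$ with $R(\hat\theta)\le(1+\varepsilon)\langle c,\omega'\rangle+\varepsilon$.*

*Proof.* Let $Z$ be the score of a path in the known process. As in Appendix D.2, $\|Z\|\le\sigma$ and $\|\nabla Z\|\le\sigma^2$. Conditioning on a visit to $(s,a)$, we have
$$\nabla\log\omega_\theta(s,a)=\mathbb E[Z\mid(s,a)],\qquad\nabla^2\log\omega_\theta(s,a)=\mathbb E[\nabla Z\mid(s,a)]+\mathrm{Cov}(Z\mid(s,a)).$$
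Since $\lambda S\le1$ and $\omega_\theta\le1$, the regularizer satisfies the conditions of Theorem 1(b). Moreover, $\omega_0\ge(2S)^{-(h+1)}$, so $\Psi(0)\le(h+1)\log(2S)$. Also $\bar\Gamma/\Gamma\le\bar\Gamma$. By Theorem 1(b) and Markov's inequality, $\|\nabla\Phi(\hat\theta)\|\le\lambda$ with probability at least $0.9$.

Fix such a $\hat\theta$, and let $\omega$, $R$, and $F$ denote values at $\hat\theta$. Define the fixed costs $\tilde c=c/F-\lambda/\omega$. Then $\nabla\Phi(\hat\theta)$ is the gradient of $\langle\tilde c,\omega_\theta\rangle$ at $\hat\theta$.

Let $\mathrm{Adv}(s,a)$ be the action value minus the state value of the softmax policy $\hat\theta$ under costs $\tilde c$. By the policy gradient formula for the tabular softmax [1], coordinate $(s,a)$ of this gradient equals $\omega(s,a)\mathrm{Adv}(s,a)$. So $\mathrm{Adv}\ge-\lambda/\omega$. Telescoping the state values along the paths of the comparator, as in [13], gives
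$$\langle\tilde c,\omega'-\omega\rangle=\langle\mathrm{Adv},\omega'\rangle\ge-\lambda\sum_{s,a}\frac{\omega'(s,a)}{\omega(s,a)}.$$
By the definition of $\tilde c$, the left side equals
$$\frac{\langle c,\omega'\rangle-R}{F}-\lambda\sum_{s,a}\frac{\omega'(s,a)}{\omega(s,a)}+\lambda S.$$
The sums of ratios cancel. Using $F\le R+11\bar\Gamma$, we get
$$R\le\langle c,\omega'\rangle+\lambda SF\le\langle c,\omega'\rangle+\frac{\varepsilon R}{22}+\frac\varepsilon2.$$
Rearranging proves the lemma. ∎
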